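# A Short Convergence Proof of the Linearized ADMM for Constrained Linear Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Tao and Yuan proved that their linearized alternating direction method of multipliers (ADMM) converges for the sum of two least-squares terms over a box. We give a short proof of their theorem from two elementary facts: a projection is firmly nonexpansive, and the square is a convex function. These yield one inequality in which the decrease is measured by the errors themselves, so no estimate of successive differences and no passage to the limit in the optimality conditions is needed. The proof applies to any closed convex constraint set on which a minimizer exists, any positive penalty parameter, and any proximal parameter above half the original threshold. If the kernels of the two matrices intersect trivially, the same inequality gives an explicit linear rate.

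**AMS subject classifications:** 65K10, 90C20, 90C25

**Key words:** Linear least-squares problems, alternating direction method of multipliers, linearization, convergence, Jensen's inequality.

## 1. Introduction

The subject of this note is the problem

$$
\min_{x\in\Omega}\; F(x):=\frac12\|Ax-c\|^2+\frac{\lambda^2}{2}\|Bx-d\|^2, \tag{1.1}
$$

where $A,B\in\mathbb R^{m\times n}$, $c,d\in\mathbb R^m$ and $\lambda>0$ are given, $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\|\cdot\|$ is the Euclidean norm. In image deblurring, $A$ models the blur, $B$ is a regularizer, and $\Omega$ is the box of admissible pixel values. For a box $\Omega$, Chan, Tao and Yuan [3] proposed a variant of the ADMM [6, 7] in which the second term of $F$ is linearized and a proximal term with parameter $\tau$ is added. Their main result [3, Theorem 3.1] is that the iterates converge to a primal-dual solution whenever (1.1) has a minimizer and $\tau>\rho(B^\top B)$, where $\rho$ denotes the spectral radius.

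The proof in Ref. [3] uses a monotone variational inequality, a matrix-weighted norm and four lemmas, including a tuned estimate of a cross term. The theorem also belongs to the general theory of the proximal ADMM [5, 9, 10]. The shortest general route we know identifies the method with a proximal point iteration [4], in a metric that may be degenerate [2, 12]. This viewpoint also gives a very short proof of ergodic rates [11]. To get convergence of the iterates from it, one constructs the monotone operator and the metric, shows that successive differences vanish, and passes to the limit in the optimality conditions while accounting for the kernel of the metric.

Closest to our argument are two recent analyses of the ADMM without linearization. For box-constrained quadratic programs with a positive definite Hessian, Zaupa and Johansson [14, Theorem 4.2] obtain a contraction by combining the firm nonexpansiveness of the projection with a bound on the norm of the linear step. They describe this as the usual contraction proof. Their factor equals one if the Hessian is singular. Tao [13, Section 4.1] uses the same description of the linear step with a possibly singular Hessian, and develops a finite-horizon estimate to treat all multiplier step sizes in $(0,2)$.

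We use this known decomposition too, but estimate the linear step differently. It is a convex combination, with matrix weights, of the primal error and the negative of the multiplier error. Jensen's inequality therefore shows in which directions the error decreases, which an operator norm does not record. Combined with the linearized step, this gives at once the convergence of the multipliers and of the images of the constrained iterates under $A$ and $B$. Since $F$ depends only on these images, every accumulation point is a minimizer. The whole proof consists of this one estimate and the standard Fejér argument [1, Chapter 5].

The proof needs only $\tau>\rho(B^\top B)/2$, and it gives an explicit linear rate when $\ker A\cap\ker B=\{0\}$. Indefinite proximal terms of this size are already allowed in Ref. [10], and linear convergence for polyhedral problems is known through error bounds [8]. Our contribution is the short argument, which relies on none of the results cited above.

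Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 offers some concluding remarks.

## 2. The Linearized ADMM

The method of Ref. [3] is applied to the following split form of (1.1):

$$
\min_{x\in\mathbb R^n,\;y\in\Omega}\left\{\frac12\|Ax-c\|^2+\frac{\lambda^2}{2}\|By-d\|^2 \;:\; x-y=0\right\}. \tag{2.1}
$$

Let $P_\Omega$ be the Euclidean projection onto $\Omega$, and write $\mu:=\lambda^2\tau$.

**Algorithm 1** ([3]). Choose $\beta>0$, $\tau>0$ and any $y^0,z^0\in\mathbb R^n$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
x^{k+1}&=(A^\top A+\beta I)^{-1}\big(A^\top c+z^k+\beta y^k\big),\\
y^{k+1}&=P_\Omega\left[\frac{\mu y^k-\lambda^2B^\top(By^k-d)+\beta x^{k+1}-z^k}{\beta+\mu}\right],\\
z^{k+1}&=z^k-\beta\big(x^{k+1}-y^{k+1}\big).
\end{aligned} \tag{2.2}
$$

Recall that $p=P_\Omega a$ if and only if $p\in\Omega$ and $\langle a-p,\,y-p\rangle\le0$ for all $y\in\Omega$. Adding two such inequalities gives the firm nonexpansiveness of the projection,

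$$
\|P_\Omega a-P_\Omega b\|^2\le\langle P_\Omega a-P_\Omega b,\;a-b\rangle,\qquad a,b\in\mathbb R^n. \tag{2.3}
$$

**Remark 2.1.** Algorithm 2 of Ref. [3] linearizes the first term of $F$ instead. It is (2.2) with the data $(\lambda B,\lambda d,A,c,1)$ in place of $(A,c,B,d,\lambda)$ and the variables $(y,x,-z)$ in place of $(x,y,z)$. Hence Theorem 3.1 below also proves its convergence, provided a minimizer exists and $\tau>\rho(A^\top A)/2$.

## 3. Convergence

Throughout this section we assume that (1.1) has a minimizer, not necessarily unique, and that $\tau>\rho(B^\top B)/2$. For any minimizer $x^*$, put $z^*:=A^\top(Ax^*-c)$. First-order optimality for (1.1) reads

$$
\big\langle \lambda^2B^\top(Bx^*-d)+z^*,\;y-x^*\big\rangle\ge0,\qquad\forall\,y\in\Omega, \tag{3.1}
$$

so $(x^*,x^*,z^*)$ satisfies the optimality system of (2.1). This triple also satisfies the three equations (2.2): the first by the definition of $z^*$, the second by (3.1), and the third trivially.

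We measure the error relative to $x^*$ by

$$
e^k:=y^k-x^*,\qquad r^k:=\frac{z^k-z^*}{\beta},\qquad E_k:=(\beta+\mu)\|e^k\|^2+\beta\|r^k\|^2 .
$$

**Lemma 3.1.** *For every minimizer $x^*$ and every $k\ge0$,*

$$
E_{k+1}\le E_k-\theta\Big(\|Ae^k\|^2+\lambda^2\|Be^k\|^2+\beta\|r^k\|^2\Big), \tag{3.2}
$$

*where*

$$
\theta:=\min\left\{\frac{\beta}{\beta+\rho(A^\top A)},\;2-\frac{\rho(B^\top B)}{\tau}\right\}>0 .
$$

*Proof.* Write $e,r$ for $e^k,r^k$ and $e^+,r^+$ for $e^{k+1},r^{k+1}$. Let

$$
J:=\beta(A^\top A+\beta I)^{-1},\qquad K:=I-\tau^{-1}B^\top B,\qquad s:=x^{k+1}-x^*-r .
$$

Subtract from (2.2) the same equations for $(x^*,x^*,z^*)$. The first and third give

$$
s=Je-(I-J)r,\qquad r^+=e^+-s .
$$

In the second, the two arguments of $P_\Omega$ differ by $(\beta s+\mu Ke)/(\beta+\mu)$. Hence (2.3) yields

$$
\begin{aligned}
2(\beta+\mu)\|e^+\|^2&\le 2\beta\langle e^+,s\rangle+2\mu\langle e^+,Ke\rangle\\
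&\le\beta\big(\|e^+\|^2+\|s\|^2-\|r^+\|^2\big)+\mu\big(\|e^+\|^2+\|Ke\|^2\big),
\end{aligned}
$$

that is,

$$
E_{k+1}\le\beta\|s\|^2+\mu\|Ke\|^2. \tag{3.3}
$$

The symmetric matrix $J$ has its eigenvalues in $(0,1]$. Thus, in an orthonormal eigenbasis of $J$, each coordinate of $s$ is a convex combination of the corresponding coordinates of $e$ and $-r$. By the convexity of the square,

$$
\|s\|^2\le\langle e,Je\rangle+\langle r,(I-J)r\rangle. \tag{3.4}
$$

Insert (3.4) into (3.3), and use $\beta(I-J)=A^\top AJ$ and $\mu(I-K^2)=\lambda^2B^\top B(I+K)$, to obtain

$$
E_k-E_{k+1}\ge\langle e,A^\top AJe\rangle+\lambda^2\langle e,B^\top B(I+K)e\rangle+\beta\langle r,Jr\rangle .
$$

This implies (3.2), because $J$ and $I+K$ commute with $A^\top A$ and $B^\top B$ respectively, and all their eigenvalues are at least $\theta$. □

The next theorem contains [3, Theorem 3.1], which is the case where $\Omega$ is a box and $\tau>\rho(B^\top B)$.

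**Theorem 3.1.** *Suppose that (1.1) has a minimizer, $\beta>0$ and $\tau>\rho(B^\top B)/2$. For any starting point, the sequence $(x^k,y^k,z^k)$ generated by Algorithm 1 converges to $\big(\hat x,\hat x,A^\top(A\hat x-c)\big)$, where $\hat x$ is a minimizer of (1.1). In particular, $(\hat x,\hat x)$ solves (2.1), and the limit of $z^k$ is an associated Lagrange multiplier.*

*Proof.* Fix a minimizer $x^*$. By (3.2), the nonnegative sequence $E_k$ is non-increasing, so $\{y^k\}$ is bounded and $E_k-E_{k+1}\to0$. Then (3.2) gives

$$
Ay^k\to Ax^*,\qquad By^k\to Bx^*,\qquad z^k\to z^*.
$$

Let $\hat x$ be an accumulation point of $\{y^k\}$. We have $\hat x\in\Omega$, $A\hat x=Ax^*$ and $B\hat x=Bx^*$, so $\hat x$ is a minimizer with the same multiplier $z^*$.

We may therefore take $x^*=\hat x$ in Lemma 3.1. With this choice, $E_k$ is non-increasing and tends to zero along a subsequence. Hence $E_k\to0$ and $y^k\to\hat x$. Finally, $x^{k+1}=y^{k+1}+(z^k-z^{k+1})/\beta\to\hat x$. □

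When $F$ is strictly convex, even the accumulation point is unnecessary.

**Corollary 3.1.** *In addition to the hypotheses of Theorem 3.1, suppose that $\ker A\cap\ker B=\{0\}$. Let $\sigma>0$ be the smallest eigenvalue of $A^\top A+\lambda^2B^\top B$. Then*

$$
E_{k+1}\le\left(1-\theta\min\left\{1,\frac{\sigma}{\beta+\mu}\right\}\right)E_k,\qquad\forall\,k\ge0 .
$$

*Proof.* Use $\|Ae^k\|^2+\lambda^2\|Be^k\|^2\ge\sigma\|e^k\|^2$ in (3.2). □

## 4. Concluding Remarks

The convergence theorem of Chan, Tao and Yuan follows from the projection estimate (3.3) and the convexity estimate (3.4). Together they make the weighted squared error decrease by an amount that controls the error in the multiplier and in the two quantities on which the objective depends. This is why the limit can be identified without returning to the optimality conditions, and why neither $A$ nor $B$ needs full column rank.

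The argument uses the fact that both terms of (1.1) are quadratic and that the coupling constraint is $x=y$. It does not replace the general theory of Refs. [2, 5, 10, 12] for arbitrary convex objectives and linear constraints. We also make no claim that the range of $\tau$ or the rate in Corollary 3.1 is optimal.
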